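\documentclass[a4paper,10pt]{amsart}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\conv}{conv}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vEU}{v_{\mathrm{EU28}}}

\begin{document}

\title[Dimension and co-dimension of multi-criteria voting rules]{Dimension and co-dimension of multi-criteria voting rules: an entropy law for large councils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lisbon rule of the EU Council has dimension $8$ but co-dimension at least $2\,000$. We ask what governs these two numbers when a rule is kept fixed and the council grows. For every monotone Boolean combination of weighted criteria we determine both exponential growth rates, provided that the members' weight vectors have a limit distribution which preserves their mean and puts no mass on hyperplanes through the origin. Each rate is the largest entropy at one type of corner of the winning region. For double majorities with a smooth, strictly decreasing population profile and interior quotas we also find the second-order term. For example, simple majorities of states and of population, with populations $1,\dots,n$, give co-dimension $2^n e^{-(c+o(1))\sqrt n}$ with $c=\sqrt{\pi^2/3+4\ln^2 2}$. For the Council of 2014 we lower the upper bound on the co-dimension from $8\,248\,125$ to $18\,077$.
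\end{abstract}

\maketitle

\section{Introduction}
\noindent
Constitutions often combine a few weighted votes by the words ``and'' and ``or''. Under the Treaty of Lisbon, the Council of the European Union adopts a motion if it is backed by 55\% of the states \emph{and} 65\% of the population, \emph{or} by all but at most three states. If only ``and'' is allowed, the least number of weighted games needed to express a rule is its \emph{dimension} \cite{TZ}. If only ``or'' is allowed, it is its \emph{co-dimension} \cite{FM}.

Kurz and Napel \cite{KN} studied both numbers for the Lisbon rule $\vEU$ with the populations of 2014. They placed its dimension between $7$ and $13\,368$. After improvements by Chen, Cheung and Ng \cite{CCN} and by Kober and Weltge \cite{KoW}, it was shown to be $8$ by Ley, Merkert and Strautz \cite{LMS}. The co-dimension is far larger. It is at least $2\,000$ \cite{KN}, and the only upper bound we know of is the number $8\,248\,125$ of minimal winning coalitions.

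Work on large numbers of players has concentrated on extremal examples. The dimension can be $2^{n-o(n)}$ \cite{OKM}. It can be exponential for short Boolean combinations of weighted games \cite{FEW}, for complete games \cite{OS}, and for complete games with two types of players \cite{Kurz}. In these constructions the weights are designed for the purpose. The same holds for Sherstov's bound \cite{Sh} on a different measure, the threshold degree, of an intersection of two halfspaces. A treaty, however, fixes a formula and has to accept the populations as they come. We therefore ask: \emph{given the formula, the quotas and the distribution of the weights, how fast do dimension and co-dimension grow?}

We determine both exponential rates for every formula, under a convergence and non-degeneracy assumption on the weights (Proposition~\ref{prop_rate}). The boundary of the winning region, drawn in the space of vote shares, has corners of two types: those created by an ``and'' and those created by an ``or''. On the exponential scale, the co-dimension is the number of coalitions near corners of the first type, and the dimension is the number near corners of the second type. The flat parts of the boundary do not contribute, although they may carry exponentially more coalitions. So the asymmetry of the Lisbon rule is structural. Its ``and'' compares percentages, whereas its ``or'' involves a fixed number of states.

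For double majorities with a smooth, strictly decreasing population profile and interior quotas, we show that the logarithm of the co-dimension is $nH-(c+o(1))\sqrt n$, with explicit constants $H$ and $c$ (Proposition~\ref{prop_second}). The same method gives $\codim(\vEU)\le 18\,077$ by a calculation which can be checked by hand (Proposition~\ref{prop_eu}).

Our first lower bound uses the incompatibility criterion of \cite{KN} (see also \cite{KaW}). As in \cite{OKM,Kurz}, it is applied to the words of an error-correcting code. Our upper bounds freeze some votes until the remaining game becomes tractable. This device appears in \cite[Lemma~3.1]{Kurz}, where one class of equivalent players is left free.

\section{Notation and definitions}
\noindent
Let $N=\{1,\dots,n\}$. A \emph{simple game} is a monotone map $v\colon 2^N\to\{0,1\}$ with $v(\varnothing)=0$ and $v(N)=1$. A coalition $S\subseteq N$ \emph{wins} if $v(S)=1$ and \emph{loses} otherwise. We identify coalitions with their incidence vectors and write $y(S)=\sum_{i\in S}y_i$. The \emph{weighted game} $[\theta;y]$, with $y\ge 0$ and $\theta>0$, accepts $S$ iff $y(S)\ge\theta$. It is a \emph{subgame} of $v$ if all coalitions which it accepts win in $v$. The co-dimension $\codim(v)$ is the least number of subgames which together accept all winning coalitions, or equivalently all minimal ones. The dimension satisfies $\dim(v)=\codim(v^*)$, where $v^*(S)=1-v(N\setminus S)$ \cite{FM}. We put $h(p)=-p\ln p-(1-p)\ln(1-p)$ and $r^+=\max\{r,0\}$.

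Winning coalitions $S,S'$ admit a \emph{$2$-trade} if $S+S'=T+T'$, as vectors, for some losing $T,T'$. Averaging the inequalities which define a subgame gives the following.

\begin{observation}[cf.\ {\cite[Observation~1]{KN}}]\label{obs}
No convex combination of coalitions accepted by one subgame of $v$ is a convex combination of losing coalitions. In particular, no subgame accepts two coalitions which admit a $2$-trade.
\end{observation}

For disjoint $A,F\subseteq N$ we call $Q(A,F)=\{A\cup X: X\subseteq F\}$ a \emph{cube} with \emph{free} players $F$. \emph{Splitting} a cube on a free player divides it into two cubes according to that player's vote. Starting from $2^N$, any $r$ splits produce a partition into $r+1$ cubes.

\begin{lemma}\label{lem_cube}
Let $Q=Q(A,F)$, $y\ge0$ and $\theta\in\mathbb R$. If $\mathcal S=\{S\in Q: y(S)\ge\theta\}$ is non-empty and consists of winning coalitions, then a single subgame accepts all of $\mathcal S$.
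\end{lemma}
\begin{proof}
Use weight $M$ on $A$, the weights $y_i$ on $F$, weight $0$ elsewhere, and quota $M|A|+\theta-y(A)$. For large $M$, this game accepts $T$ iff $T\cap(A\cup F)\in\mathcal S$. Every such $T$ wins.
\end{proof}

\begin{lemma}\label{lem_round}
Let $Q$ be a cube, $z\in\conv Q$, and let $d$ linear forms on $\mathbb R^n$ be given. Then $z$ is a convex combination of points of $\conv Q$ which have at most $d$ fractional coordinates and give each form the same value as $z$.
\end{lemma}
\begin{proof}
Take the vertices of the polytope which the $d$ equations cut out of $\conv Q$.
\end{proof}

\section{Voting rules with several criteria}\label{sec_model}
\noindent
Each player $i$ has a vector $a_i\in\mathbb R^d_{\ge0}$ of attributes, such as membership and population. These vectors may depend on $n$. They are scaled to have mean $\one=(1,\dots,1)$, so that $x(S)=\frac1n\sum_{i\in S}a_i$ lists the shares held by $S$. A \emph{criterion} is an affine function $\ell_j=f_j-q_j$ on $\mathbb R^d$, where $0<q_j<1$ and $f_j$ is a linear form whose coefficients are non-negative and sum to $1$.

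Fix criteria $\ell_1,\dots,\ell_m$ and a monotone Boolean formula in the conditions $\ell_j\ge0$. Reading $\wedge$ as minimum and $\vee$ as maximum turns the formula into a continuous, non-decreasing function $g$ with $g(x+s\one)=g(x)+s$ for all $s\in\mathbb R$. The rule defines the simple game
\[
v_n(S)=1\iff g(x(S))\ge0 .
\]

\begin{definition}
A point $x\in\mathbb R^d$ is an \emph{$\wedge$-corner} if there are criteria $\ell_i\ne\ell_j$, both vanishing at $x$, such that $g=\min\{\ell_i,\ell_j\}$ near $x$. An \emph{$\vee$-corner} is defined in the same way with the maximum. The sets of these points are denoted by $C_\wedge$ and $C_\vee$.
\end{definition}

\begin{example}\label{ex_stairs}
For $\alpha<\gamma$, the rule $(x_1\ge\alpha\wedge x_2\ge\beta)\vee x_1\ge\gamma$ has $C_\wedge=\{(\alpha,\beta)\}$ and $C_\vee=\{(\gamma,\beta)\}$.
\end{example}

We assume:
\begin{itemize}
\item[(A)] The empirical distribution of $a_1,\dots,a_n$ converges weakly to a probability measure $\mu$ which has mean $\one$ and vanishes on every hyperplane through the origin.
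\end{itemize}
This holds almost surely, after scaling, for independent samples from such a $\mu$. For $a_i=(1,w_i)$, the hyperplane condition says that the limit distribution of the populations has no atoms.

Since the means converge, the $a_i$ are uniformly integrable. In particular $\max_i\|a_i\|=o(n)$, and Lemma~\ref{lem_round} shows that
\begin{equation}\label{eq_round}
\text{every point of }\conv x(Q)\text{ is within }o(1)\text{ of some }x(S)\text{ with }S\in Q,
\end{equation}
uniformly over all cubes $Q$. Define the \emph{entropy}
\[
H(x)=\inf_{\lambda\in\mathbb R^d}\big(\Lambda(\lambda)-\lambda\cdot x\big),\qquad\text{where}\quad \Lambda(\lambda)=\int\ln\big(1+e^{\lambda\cdot a}\big)\,d\mu(a).
\]
The function $\Lambda$ is finite and differentiable, and it is the limit of $\frac1n\ln\sum_S e^{n\lambda\cdot x(S)}$. Hence the G\"artner--Ellis theorem \cite[Thm.~2.3.6]{DZ} gives, for closed $C$ and open $O$,
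\begin{equation}\label{eq_ldp}
\limsup\tfrac1n\ln|\{S: x(S)\in C\}|\le\sup_C H,\qquad
\liminf\tfrac1n\ln|\{S: x(S)\in O\}|\ge\sup_O H.
\end{equation}

The entropy is concave and upper semicontinuous, with $H(\one-x)=H(x)$ and $H(\frac12\one)=\ln2$. Let $Z=\{\int p(a)\,a\,d\mu: 0\le p\le1\}$ be the set of attainable shares. It is compact and convex, with support function $\int(\lambda\cdot a)^+d\mu$. This differs from $\Lambda(\lambda)$ by $\int\ln(1+e^{-|\lambda\cdot a|})\,d\mu$, which lies in $[0,\ln 2]$ and, by (A), tends to $0$ along every ray. So $H=-\infty$ outside $Z$ and $H=0$ on its boundary. By concavity, $H$ is positive and continuous in the interior of $Z$.

\section{Bounding strategy and growth rates}
\noindent
We first show that a cube needs few subgames if its shares stay away from the $\wedge$-corners. We use the Tietze--Nakajima theorem \cite{Na,Ti}: a closed, connected, locally convex subset of $\mathbb R^d$ is convex.

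\begin{lemma}\label{lem_convex}
Let $Q$ be a cube and $\delta>0$. Suppose that $U=\conv x(Q)+(-\delta,\delta)^d$ contains no $\wedge$-corner and that $L=\{x\in U: g(x)\le0\}$ is non-empty. Then for every $x\in U\setminus L$ there is a criterion with $\ell_j(x)>0$ and $\ell_j\le0$ on $L$.
\end{lemma}
\begin{proof}
Around a zero of $g$ in $U$, take a ball $B$ so small that $y-g(y)\one\in U$ for all $y\in B$. Consider a segment in $B$ which crosses the hyperplanes $\{\ell_i=\ell_j\}$ one at a time. Along it $g$ is piecewise affine. Near a breakpoint $y$, the function $g$ equals some $\ell_i$ on one side of the hyperplane and some $\ell_j\neq\ell_i$ on the other. So it equals $\min\{\ell_i,\ell_j\}$ or $\max\{\ell_i,\ell_j\}$ near $y$. The minimum is impossible, because $y-g(y)\one$ would be an $\wedge$-corner. Thus $g$ is convex on all such segments and, by continuity, on $B$.

For $\delta'<\delta$, the set $U'=\conv x(Q)+[-\delta',\delta']^d$ is compact and convex, and it has a coordinatewise least element. By the above, $L\cap U'$ is closed and locally convex. If non-empty, it is star-shaped around that least element, since $g$ is non-decreasing. So $L\cap U'$ is convex, and so is the increasing union $L$ of these sets.

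The open set $\{y\in U:g(y)<0\}$ is non-empty. Choose $y$ in it so that no two distinct criteria vanish at a common point of the open segment from $x$ to $y$. This segment contains a zero $z$ of $g$, and near $z$ the function $g$ equals a single criterion $\ell_j$. Convexity of $L$ forces $\ell_j\le0$ on $L$. As $y$ is an interior point of $L$, we have $\ell_j(y)<0$, and therefore $\ell_j(x)>0$.
\end{proof}

\begin{proposition}\label{prop_rate}
For every fixed formula and criteria, assumption \textup{(A)} implies
\[
\lim_{n\to\infty}\frac{\ln\codim(v_n)}{n}=\max\Big\{0,\sup_{C_\wedge}H\Big\},\qquad
\lim_{n\to\infty}\frac{\ln\dim(v_n)}{n}=\max\Big\{0,\sup_{C_\vee}H\Big\}.
\]
\end{proposition}
\begin{proof}
The dual game accepts $S$ iff $g^*(x(S))>0$, where $g^*(x)=-g(\one-x)$. The function $g^*$ is built from the criteria $f_j-(1-q_j)$ with $\wedge$ and $\vee$ interchanged, and its $\wedge$-corners form the set $\one-C_\vee$. Since $H(\one-x)=H(x)$, it suffices to prove the first formula for both conventions, ``$g\ge0$ wins'' and ``$g>0$ wins''. The following arguments apply to both.

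\emph{Upper bound.} Choose $\tau_n\to0$ such that $g+\tau_n$ is positive on the winning and negative on the losing coalitions. Passing to $g+\tau_n$ adds $\tau_n$ to every criterion and shifts the corners by $-\tau_n\one$. Call a cube \emph{easy} if its set $U$, with $\delta=1/n$, contains no $\wedge$-corner of $g+\tau_n$. By Lemmas~\ref{lem_cube} and~\ref{lem_convex}, $m$ subgames suffice for the winning coalitions of an easy cube. (If $L$ is empty, one suffices.)

Split $2^N$ on the players $1,2,\dots$ in turn, and stop at cubes which are easy or consist of one coalition. Fix $\eps>0$. For large $n$, every cube which is split contains, by \eqref{eq_round}, a coalition whose shares are within $\eps$ of $C_\wedge$. Cubes which are split on the same player are disjoint. Hence
\[
\codim(v_n)\le m\big(1+n\,|\{S:\operatorname{dist}(x(S),C_\wedge)\le\eps\}|\big).
\]
Apply \eqref{eq_ldp} and let $\eps\to0$. The bound follows because $H$ is upper semicontinuous, equals $-\infty$ outside a compact set, and is continuous wherever it is positive.

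\emph{Lower bound.} Let $x\in C_\wedge$ with $H(x)>0$, say $g=\min\{\ell_1,\ell_2\}$ near $x$. Fix $\eps\in(0,\frac12)$. There is a $\gamma>0$ such that, for large $n$ and all unit vectors $u$, at most $\eps n/2$ players satisfy $|u\cdot a_i|\le\gamma$. Indeed, otherwise take counterexamples with $\gamma\to0$ and $u\to u_0$. At most $\eps n/4$ players have $\|a_i\|_1>4d/\eps$. So weak convergence gives mass at least $\eps/4$ to every closed slab around $u_0^\perp$, contrary to (A).

The forms $f_1$ and $f_2$ are distinct and agree at $\one$, so they are linearly independent. Choose $b\in\mathbb R^d$ with $f_1(b)=-f_2(b)>0$, so short that $\|b\|_2\le\eps\gamma/4$ and $g=\min\{\ell_1,\ell_2\}$ within distance $2\|b\|_2$ of $x$. Let $O$ be the open set of points $x'$ with $g(x')>0$ and $\|x'-x\|_2<f_1(b)/2$. Its closure contains $x$. By \eqref{eq_ldp}, at least $e^{nH(x)-o(n)}$ coalitions have shares in $O$, and all of them win. Greedily select $e^{n(H(x)-h(\eps))-o(n)}$ of them with pairwise Hamming distances at least $\eps n$.

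Let $S\ne S'$ be selected, and put $Q=Q(S\cap S',S\triangle S')$. The set $\conv x(Q)$ is symmetric about $\bar x=\frac12(x(S)+x(S'))$. In each unit direction $u$ it extends from $\bar x$ by $\frac1{2n}\sum_{i\in S\triangle S'}|u\cdot a_i|\ge\eps\gamma/4$, so it contains $\bar x+b$. By \eqref{eq_round}, some $T\in Q$ has $x(T)=\bar x+b+o(1)$. The coalition $T'=S+S'-T$ then has $x(T')=\bar x-b+o(1)$. For large $n$ we get $\ell_2(x(T))<0$ and $\ell_1(x(T'))<0$, so both lose. Thus all selected pairs admit $2$-trades. Apply Observation~\ref{obs} and let $\eps\to0$.
\end{proof}

The proof also shows that, under (A), cliques of $2$-trades as used in \cite{KN} always attain the correct exponent.

\begin{corollary}\label{cor_lisbon}
Let the populations, scaled to mean $1$, have an atomless limit distribution with mean $1$ and Lorenz curve $\mathcal L$.
\begin{itemize}
\item[(a)] The Lisbon rule has dimension at most $2$ for large $n$. Its co-dimension grows at the rate $H(0.55,0.65)^+$, which is positive iff $\mathcal L(0.45)<0.35$.
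\item[(b)] If ``all but at most three states'' is replaced by ``at least $25/28$ of the states'', the co-dimension keeps this rate. The dimension then grows at the rate $H(25/28,0.65)^+$, which is positive iff $\mathcal L(25/28)<0.65$.
\end{itemize}
\end{corollary}
\begin{proof}
Here $Z=\{x\in[0,1]^2:\mathcal L(x_1)\le x_2\le1-\mathcal L(1-x_1)\}$. In (a), the largest population share tends to $0$, so eventually any $n-3$ states meet both quotas. The rule is then a double majority with the single corner $(0.55,0.65)$. For (b) use Example~\ref{ex_stairs}.
\end{proof}

\section{Sharp bounds for double majorities}
\noindent
Consider a double majority $[k;1,\dots,1]\wedge[q;w]$ with positive populations $w_i$. Call a cube \emph{mixed} if it contains a coalition $T^+$ with $|T^+|>k$ and $w(T^+)<q$, as well as a coalition $T^-$ with $|T^-|<k$ and $w(T^-)\ge q$.

\begin{lemma}\label{lem_mixed}
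One subgame suffices for the winning coalitions of a cube which is not mixed.
\end{lemma}
\begin{proof}
If there is no $T^-$, a coalition $S$ of the cube wins iff $w(S)\ge q$. If there is no $T^+$, it wins iff $M|S|+w(S)\ge Mk+q$, where $M$ is large. Apply Lemma~\ref{lem_cube}.
\end{proof}

For a cube $Q=Q(A,F)$, a point $z\in\conv Q$ and a level $\sigma>0$, put
\[
D^-(z)=\sum_{i\in F}\big(z_i(w_i-\sigma)^++(1-z_i)(\sigma-w_i)^+\big).
\]
Define $D^+(z)$ in the same way with $z_i$ and $1-z_i$ interchanged. Writing $|z|=\sum_iz_i$, we have
\begin{equation}\label{eq_D}
w\cdot z-D^-(z)\;\le\; w(T)-\sigma\big(|T|-|z|\big)\;\le\; w\cdot z+D^+(z)\qquad\text{for all }T\in Q.
\end{equation}
Equality holds on the left if $T$ minimizes $w(T)-\sigma|T|$ over $Q$, and on the right if $T$ maximizes it.

The second-order term will be the largest entropy which a cube can hold while $D^-$ or $D^+$ stays below the population of one state. To evaluate it we use the functions
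\[
\Psi(\rho,\zeta)=(\rho+\zeta)\,h\Big(\frac{\rho}{\rho+\zeta}\Big)=\int_0^\rho\ln\Big(1+\frac\zeta u\Big)du,\qquad
I(p,\zeta)=\int_0^p\ln^2\Big(1+\frac\zeta u\Big)du
\]
and $J(p)=I(p,1-p)+I(1-p,p)$. Note that $\Psi$ increases in both arguments.

\begin{lemma}\label{lem_var}
Let $p,\zeta>0$. For $r>0$, the maximum $G(r)$ of $\Psi(\rho,\zeta)-r\rho$ over $0\le\rho\le p$ is attained at $\rho_{p,\zeta}(r)=\min\{p,\zeta/(e^r-1)\}$. The function $G$ is bounded and decreasing, and
\[
\int_0^\infty G(r)\,dr=\int_0^\infty r\rho_{p,\zeta}(r)\,dr=\tfrac12I(p,\zeta),\qquad \int_0^\infty\Psi\big(\rho_{p,\zeta}(r),\zeta\big)\,dr=I(p,\zeta).
\]
\end{lemma}
\begin{proof}
We have $G(r)=\int_0^p(\ln(1+\zeta/u)-r)^+du$, and $\rho_{p,\zeta}(r)$ is the length of the interval on which the integrand is positive. Integrating over $r$ first gives the first two integrals. The third is their sum.
\end{proof}

Now let $W\colon[0,1]\to[0,\infty)$ be continuously differentiable with $W'<0$ on $[0,1]$, and let $w_i=W(\frac{i-1}n)$. We call quotas $\alpha,\beta\in(0,1)$ \emph{interior} if
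\[
\int_{1-\alpha}^1W<\beta\int_0^1W<\int_0^\alpha W .
\]
This says that $(\alpha,\beta)$ is an interior point of $Z$. The infimum defining $H=H(\alpha,\beta)$ is then attained. Its first-order conditions provide $\lambda,\kappa\in\mathbb R$ such that $p(t)=1/(1+e^{-\lambda-\kappa W(t)})$ satisfies
\[
\int_0^1p=\alpha,\qquad\int_0^1pW=\beta\int_0^1W,\qquad H=\int_0^1h(p(t))\,dt .
\]

\begin{proposition}\label{prop_second}
Let $W$ be as above and let $\alpha,\beta$ be interior. The double majority $u_n$ with $k=\lceil\alpha n\rceil$ and $q=\beta w(N)$ satisfies
\[
\ln\codim(u_n)=nH-(c+o(1))\sqrt n,\qquad c=\max_{0\le t\le1}\sqrt{\frac{2J(p(t))\,W(t)}{|W'(t)|}}\,.
\]
\end{proposition}

In both halves of the proof, $P$ is the distribution which includes each player $i$ independently with probability $p(\frac{i-1}n)$. Comparing sums with integrals shows that $|S|$ and $w(S)$ have means $k+O(1)$ and $q+O(1)$, and that
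\begin{equation}\label{eq_P}
\ln P(S)=-nH+\lambda(|S|-k)+\kappa(w(S)-q)+O(1).
\end{equation}

\begin{proof}[Proof of the lower bound]
Fix a small $\eps>0$. Put $\delta=n^{-1/6}$ and $\eta=n^{-2/5}$, so that $\eta=o(\delta^2)$. Divide $N$ into consecutive blocks of length $b=\lfloor n^{1/4}\rfloor$ and at most one shorter block. A coalition is \emph{typical} if its number of members in each full block is within $\eps b$ of the mean under $P$. Let $\mathcal C$ be the set of typical coalitions with $|S|=k$ and $q\le w(S)\le q+\eta$. We show that $\mathcal C$ is large and that each subgame accepts few of its members.

\emph{Step 1: $|\mathcal C|\ge e^{nH-O(\eps\sqrt n)}$ for large $n$, with a constant independent of $\eps$.}
Let $R$ consist of the multiples of $\lceil\sqrt n/\eps\rceil$ in $N$, so $|R|=(\eps+o(1))\sqrt n$, and let $\bar w=w(R)/|R|$. For $|R|/3\le r\le2|R|/3$, the populations of the $r$-subsets of $R$ run from below $r\bar w-c_1|R|$ to above $r\bar w+c_1|R|$, where $c_1>0$ depends only on $W$. If we move one member at a time to a neighbouring element of $R$, they do so in steps of size $O(1/|R|)\le\eta$.

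Draw $S$ from $P$, and put $S_0=S\setminus R$ and $r=k-|S_0|$. By the central limit theorem, $(r,q-w(S_0))/\sqrt n$ has a Gaussian limit, which is non-degenerate because $W$ is not constant. So, with probability bounded away from $0$, the number $r$ lies in the above range and $|q-w(S_0)-r\bar w|\le c_1|R|$. By Hoeffding's inequality, $S$ is typical with $\eps/2$ in place of $\eps$ with probability $1-o(1)$. If both events occur, $S_0$ can be completed within $R$ to some $S'\in\mathcal C$, as each block meets $R$ at most once. Each such $S_0$ has probability at most $e^{O(|R|)}P(S')=e^{-nH+O(|R|)}$ by \eqref{eq_P}. This proves the claim.

\emph{Step 2: localization.}
Let $\mathcal S\subseteq\mathcal C$ be a non-empty family accepted by one subgame, and fix $S^*\in\mathcal S$. All estimates below are uniform in $\mathcal S$. For another $S\in\mathcal S$, the set $S\triangle S^*$ has even size $2r$. Let $j$ be its $(r+1)$-st least populous player. Add its $r+1$ least populous players to $S\cap S^*$ to form $T$, and add the other $r-1$ to form $T'$. Since $|T'|=k-1$, Observation~\ref{obs} shows that $T$ wins. Therefore
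\[
2q\le2w(T)=w(S)+w(S^*)+2w_j-\sum_{i\in S\triangle S^*}|w_i-w_j| ,
\]
which gives $\sum_{i\in S\triangle S^*}|i-j|=O(n)$. So only $O(\sqrt n/\ln^2n)$ players of $S\triangle S^*$ are further than $\sqrt n\ln^2n$ from $j$. There are $e^{o(\sqrt n)}$ possibilities for $j$ and these players. At the cost of a factor $e^{o(\sqrt n)}$ in $|\mathcal S|$, we may thus assume that all members of $\mathcal S$ agree outside the interval $|i-j|\le\sqrt n\ln^2n$ for a single $j$. Put $t=j/n$. The populations in this interval are $W(t)+o(1)$ and differ by at most $\eta$.

As long as some player belongs to a fraction in $(0,\delta)\cup(1-\delta,1)$ of the members of $\mathcal S$, delete the minority from $\mathcal S$. This happens at most once for each player of the interval, so it costs another factor $e^{o(\sqrt n)}$. Let $Q=Q(A,F)$ be the smallest cube containing the remaining family $\mathcal S$, and let $z$ be the average of its members. Then $\delta\le z_i\le1-\delta$ for $i\in F$. By subadditivity of entropy,
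\begin{equation}\label{eq_subadd}
\ln|\mathcal S|\le\sum_{i\in F}h(z_i).
\end{equation}
We may assume $F\ne\varnothing$, so that $|A|<k<|A|+|F|$.

\emph{Step 3: for some level $\sigma=w_{j'}$ with $j'\in F$, one of $D^-(z)$ and $D^+(z)$ is at most $W(t)+o(1)$.}
Let $T^+$ be the least populous coalition of size $k+1$ in $Q$, and let $T^-$ be the most populous one of size $k-1$. If $w(T^+)\ge q$, let $\sigma$ be the largest population in $T^+\cap F$. Then $T^+$ attains the left bound in \eqref{eq_D}, so $D^-(z)\le\sigma+\eta$. If $w(T^-)\le q+\delta$, let $\sigma$ be the largest population in $F\setminus T^-$. Then $T^-$ attains the right bound, so $D^+(z)\le\sigma+\delta$.

Suppose that neither case occurs. The cube contains a winning coalition of size $k+1$. Moving towards it by single exchanges, we can replace $T^+$ by a coalition of size $k+1$ in $Q$ with $q-\eta\le w(T^+)<q$. Define $z'$ by
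\[
z=(1-\delta)z'+\tfrac\delta2\,(T^++T^-).
\]
Then $z'\in\conv Q$ and $|z'|=k$. For large $n$,
\[
w\cdot z'\le q+\frac{\eta-\delta(\delta-\eta)/2}{1-\delta}<q-\eta .
\]
By Lemma~\ref{lem_round}, $z'$ is a convex combination of points of $\conv Q$ with the same size and population and at most two fractional coordinates. Each such point is a coalition, or lies between two coalitions of $Q$ which differ by one exchange. All these coalitions have population below $q$. So $z$ is a convex combination of losing coalitions, contrary to Observation~\ref{obs}.

\emph{Step 4: counting.}
We treat $D^-$; for $D^+$ interchange members and non-members. Write $p=p(t)$, $s=|W'(t)|$, $p_1=p+2\eps$ and $p_0=1-p+2\eps$. Put
\[
J_\eps=I(p_1,p_0)+I(p_0,p_1),\qquad \xi=\sqrt{\frac{J_\eps}{2s(W(t)+\eps)}},\qquad \Delta=\frac{\xi sb}{\sqrt n}.
\]
The block of $j'$ and the short block contribute $O(b)$ to \eqref{eq_subadd}. Let $B$ be the $\nu$-th block on the more populous side of the block of $j'$. Suppose that $B$ meets $F$, and put $\rho=\frac1b\sum_{i\in B\cap F}z_i$. Typicality gives $\rho\le p_1$ and $\sum_{i\in B\cap F}(1-z_i)\le p_0b$. By concavity of $h$, the block contributes at most $b\Psi(\rho,p_0)$ to \eqref{eq_subadd}. It contributes at least $(1-o(1))\,b\rho\,(\nu-1)\Delta$ to $\xi\sqrt n\,D^-(z)$.

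Let $G$ be the function of Lemma~\ref{lem_var} for the pair $(p_1,p_0)$, extended continuously to $0$. Then $\Psi(\rho,p_0)-\rho(\nu-1)\Delta\le G((\nu-1)\Delta)$, and
\[
b\sum_{\nu\ge1}G((\nu-1)\Delta)\le bG(0)+\frac b\Delta\int_0^\infty G=O(b)+\frac{I(p_1,p_0)}{2\xi s}\sqrt n .
\]
The less populous side is treated in the same way, with $p_0$ and $p_1$ interchanged. Altogether,
\[
\frac{\ln|\mathcal S|}{\sqrt n}\le\xi W(t)+\frac{J_\eps}{2\xi s}+o(1)\le\sqrt{\frac{2J_\eps(W(t)+\eps)}{s}}+o(1).
\]
As $\eps\to0$, the maximum of the square root over $t$ tends to $c$. Together with Step~1, this proves the lower bound.
\end{proof}

\begin{proof}[Proof of the upper bound]
Fix $t\in(0,1)$ and write $p=p(t)$ and $s=|W'(t)|$. Let $0<c'<\sqrt{2J(p)W(t)/s}$. It suffices to show that $\codim(u_n)\le e^{nH-c'\sqrt n+O(\ln n)}$.

\emph{Step 1: covering inside a window.}
Choose $\xi$ slightly larger than $\sqrt{J(p)/(2sW(t))}$, so that $J(p)/(2\xi^2s)<W(t)$ and $J(p)/(\xi s)>c'$. For $1\le\nu\le M$ put
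\[
\rho_\nu=\min\{p-\eps,\ \rho_{p,1-p}(\nu\Delta)\},\qquad \rho'_\nu=\min\{1-p-\eps,\ \rho_{1-p,p}(\nu\Delta)\}.
\]
We fix the constants $M,\Delta,\eps$ by taking first $M\Delta$ large, then $\Delta$ small, and then $\eps$ small. By Lemma~\ref{lem_var} this achieves
\begin{equation}\label{eq_design}
\frac{\Delta^2}{\xi^2s}\sum_{\nu=1}^M\nu(\rho_\nu+\rho'_\nu)<W(t),\qquad
\frac{\Delta}{\xi s}\sum_{\nu=1}^M\big(\Psi(\rho_\nu,1-p-\eps)+\Psi(\rho'_\nu,p-\eps)\big)>c'.
\end{equation}
A \emph{window} consists of $2M$ consecutive blocks of length $b=\lfloor\Delta\sqrt n/(\xi s)\rfloor$, located within $O(\sqrt n)$ of $tn$. The blocks of each half are numbered $1,\dots,M$ from the centre. We choose a level $\sigma=W(t)+o(1)$ between the populations of the two halves.

A coalition is \emph{regular} in the window if it has between $(p-\eps)b$ and $(p+\eps)b$ members in each block. Its \emph{class} $X$ consists of all coalitions which agree with it outside the window and have the same number of members in each block. We claim that $(n+1)|X|e^{-c'\sqrt n}$ subgames suffice for the minimal winning coalitions in such a class.

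Suppose first that the coalitions in $X$ have size $k$. Starting from one of them, form a cube $Q$ as follows. In the $\nu$-th block of the more populous half, free all non-members and $\lfloor\rho_\nu b\rfloor$ members. In the $\nu$-th block of the other half, free all members and $\lfloor\rho'_\nu b\rfloor$ non-members. The number $|Q\cap X|$ is a product of $2M$ binomial coefficients. By Stirling's formula and \eqref{eq_design}, there is a constant $\gamma>0$ such that, for large $n$,
\[
|Q\cap X|\ge e^{c'\sqrt n}\qquad\text{and}\qquad D^-(S)\le W(t)-\gamma\quad\text{for all }S\in Q\cap X.
\]
If some $S\in Q\cap X$ wins, then \eqref{eq_D} gives $w(T)\ge q+\sigma-D^-(S)>q$ for every $T\in Q$ with $|T|>k$. So $Q$ is not mixed.

If the coalitions in $X$ have more than $k$ members, interchange the roles of the two halves. The same estimates then hold with $D^+$ in place of $D^-$. A minimal winning $S\in Q\cap X$ has $w(S)\le q+W(t)+o(1)$, because it loses when one of its members in the window is removed. Now \eqref{eq_D} gives $w(T)\le w(S)-2\sigma+D^+(S)<q$ for every $T\in Q$ with $|T|<k$. Again $Q$ is not mixed.

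The permutations within the blocks act transitively on $X$ and preserve both constructions. So the usual random covering argument applies. A given member of $X$ is missed by $\lceil n|X|/|Q\cap X|\rceil$ independent random images of $Q$ with probability at most $e^{-n}<1/|X|$. Hence some choice of these images covers $X$. Keep those which contain a minimal winning coalition of $X$, and apply Lemma~\ref{lem_mixed}. This proves the claim.

\emph{Step 2: reduction to the corner.}
Let $V$ be the union of $K$ adjacent disjoint windows, where $K$ is a large constant. From now on, implied constants may depend on $K$. Split $2^N$ on the players outside $V$ in a fixed order, and stop at cubes which are not mixed.

A mixed cube contains coalitions of size $k$ with population below $q$ and at least $q$: shrink $T^+$ and enlarge $T^-$. Connecting them by exchanges, we find in it a coalition $S_0$ with $|S_0|=k$ and $|w(S_0)-q|\le w_1$. All of $V$ is free in our cubes. So by \eqref{eq_P} each mixed one has probability at least $e^{-nH+c_2|V|-O(1)}$, where $c_2>0$ does not depend on $K$. Take $K$ so large that $c_2|V|\ge c'\sqrt n$. Cubes which are split on the same player are disjoint, so there are at most $n\,e^{nH-c'\sqrt n+O(1)}$ splits. By Lemma~\ref{lem_mixed}, the final cubes which are not mixed stay within our budget.

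Every remaining minimal winning coalition $S$ lies in a mixed cube whose set of free players is $V$. On this cube, $w(T)-W(t)|T|$ varies by at most $\sum_{i\in V}|w_i-W(t)|=O(1)$. Comparison with $S_0$ gives
\[
w(S)-q=W(t)(|S|-k)+O(1).
\]
By minimality, $|S|=k$ or $q\le w(S)<q+w_1$. As $W(t)>0$, both $|S|-k$ and $w(S)-q$ are $O(1)$. Hence $S$, and every coalition of the same size in its cube, has probability at least $e^{-nH-O(1)}$.

By Hoeffding's inequality, the probability of being regular in none of the $K$ windows is at most $(4Me^{-\eps^2b})^K$. This is at most $e^{-c'\sqrt n}$ if $K$ is large. So at most $e^{nH-c'\sqrt n+O(1)}$ of the remaining coalitions are of this kind, and we spend one subgame on each. The classes belonging to one window are disjoint, so the classes of all other remaining coalitions have total size at most $Ke^{nH+O(1)}$. Step~1 completes the proof.
\end{proof}

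\begin{corollary}
Let $n$ states have populations $1,2,\dots,n$, and let a coalition win iff it holds at least half of the states and at least half of the population. This game has co-dimension $2^ne^{-(c+o(1))\sqrt n}$, where $c=\sqrt{\pi^2/3+4\ln^22}\approx2.283$.
\end{corollary}
\begin{proof}
Take $W(t)=1-t$ and $\alpha=\beta=\frac12$. Then $p\equiv\frac12$, $H=\ln2$ and $c^2=2J(\frac12)$. Substitution and integration by parts give
\[
J(\tfrac12)=\int_0^{1/2}\frac{\ln^2u}{(1-u)^2}\,du=3\ln^22+2\operatorname{Li}_2(\tfrac12)=\frac{\pi^2}6+2\ln^22.\qedhere
\]
\end{proof}

\section{A bound for $\vEU$'s co-dimension}
\noindent
We now apply the splitting procedure to
\[
\vEU=\big([16;1,\dots,1]\wedge[q;w]\big)\vee[25;1,\dots,1].
\]
We use the exact populations of \cite[Table~1]{KN}, measured in millions, so that $q=0.65\,w(N)\approx329.821$. Table~\ref{tab} lists the differences $r_i=w_i-10$. Displayed figures are rounded, and all comparisons below have margins which exceed the rounding errors.

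\begin{table}[h]
\begin{center}
\begin{tabular}{lrrrrrrr}
\hline
$i=1,\dots,7$ & $70.780$ & $55.857$ & $54.308$ & $50.783$ & $36.508$ & $28.496$ & $9.943$\\
$i=8,\dots,14$ & $6.829$ & $1.204$ & $0.993$ & $0.512$ & $0.427$ & $-0.121$ & $-0.355$\\
$i=15,\dots,21$ & $-1.492$ & $-2.754$ & $-4.373$ & $-4.549$ & $-4.584$ & $-5.396$ & $-5.753$\\
$i=22,\dots,28$ & $-7.057$ & $-7.939$ & $-7.999$ & $-8.684$ & $-9.142$ & $-9.450$ & $-9.575$\\
\hline
\end{tabular}
\end{center}
\caption{Populations of 2014 in millions, minus $10$}\label{tab}
\end{table}

\begin{proposition}\label{prop_eu}
With the populations of 2014, $\codim(\vEU)\le18\,077$.
\end{proposition}
\begin{proof}
Consider the double majority part. Split on the players $1,\dots,8$, then on $28,27,\dots$, and stop at cubes which are not mixed. There are at most $255$ splits on the first eight players. Afterwards all cubes have the form $Q(A,F)$ with $F=\{9,\dots,j\}$. If such a cube is mixed, then $r(T^-)\ge q-150$ and $r(T^+)<q-170$. Hence
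\begin{equation}\label{eq_window}
q-150-\sum_{i\in F}r_i^+\;\le\; r(A)\;<\;q-170+\sum_{i\in F}(-r_i)^+ .
\end{equation}
The difference of the two bounds is $\sum_{i\in F}|r_i|-20$. It is negative for $j=18$, so the splitting ends there at the latest. For $j=19,\dots,23$ it is below $1.4$, $6.8$, $12.6$, $19.6$ and $27.6$, respectively.

Let $A_0=A\cap\{1,\dots,6\}$. From \eqref{eq_window} we get
\[
159.9<q-150-\sum_{i=7}^{12}r_i\le r(A_0)<q-170+\sum_{i=13}^{28}|r_i|<249.1.
\]
Exactly $25$ subsets of $\{1,\dots,6\}$ lie in this range: six with three elements, all fifteen with four, and four with five. Their values $r(A_0)$ are
\begin{gather*}
160.9,\ 161.6,\ 163.1,\ 170.1,\ 171.6,\ 175.2,\ 175.9,\ 177.4,\ 180.9,\ 186.6,\ 189.4,\ 190.1,\ 191.6,\\
197.5,\ 204.4,\ 205.9,\ 209.4,\ 212.4,\ 213.9,\ 217.5,\ 226.0,\ 231.7,\ 240.9,\ 242.4,\ 245.9.
\end{gather*}
Any $3$, $5$, $7$, $9$ or $12$ consecutive values span more than $2$, $7$, $14$, $19.8$ or $29$, respectively. There are $4\cdot2^{28-j}$ choices for $A\setminus A_0$. For each of them, \eqref{eq_window} therefore leaves at most $2$, $4$, $6$, $8$ or $11$ choices for $A_0$ when $j=19,\dots,23$, and at most $25$ when $j\ge24$. So the number of splits is at most
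\[
255+4\,(2\cdot512+4\cdot256+6\cdot128+8\cdot64+11\cdot32+25\cdot31)=18\,075 .
\]
By Lemma~\ref{lem_mixed}, the double majority is a union of at most $18\,076$ weighted games. The game $[25;1,\dots,1]$ adds one more.
\end{proof}

\section{Concluding remarks}
\noindent
Under assumption (A), the dimension of a rule grows exponentially iff an $\vee$-corner lies in the interior of the set $Z$ of attainable shares. The same holds for the co-dimension and the $\wedge$-corners. The rates depend on the populations only through their limit distribution. They are thus unaffected by changes of the relative population vector whose $\|\cdot\|_1$-norm tends to $0$, which is an asymptotic form of the robustness considered in \cite{KN}.

The hyperplane condition in (A) cannot be dropped. Suppose that two disjoint chambers with $n/2$ members each must both approve by simple majority. The corner $(\frac12,\frac12)$ has entropy $\ln2$. Yet freezing the votes of one chamber shows that the co-dimension is at most $2^{n/2}$. We have no general formula for such degenerate distributions, and no second-order term for rules other than double majorities.

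For the Council of 2014, the bounds $2\,000\le\codim(\vEU)\le18\,077$ are now within a factor of ten of each other. The exact value remains open.

\end{document}
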